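\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{proc}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\C{{\mathcal{C}}}
\def\d{{\mathrm{d}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf Completeness of Costa's Entropy Power Inequality\\
for Linear Gaussian Extremal Inequalities\\ with Degraded Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Guo, Yuan and Gao gave a procedure, based on semidefinite programming, that proves Costa's entropy power inequality (EPI) and some related inequalities but may fail to give an answer. We give a complete procedure for linear inequalities in which a Gaussian vector attains equality. Let $Z_1,\ldots,Z_r$ be Gaussian noises in $\R^n$ with ordered covariance matrices, and let $\nu_j$ be arbitrary real numbers. A given Gaussian vector with finite output entropies maximizes $\sum_j\nu_jH(X+Z_j)$ under a strictly feasible convex covariance constraint if and only if a multiplier satisfies $r+1$ explicit linear matrix inequalities of size $n$ and a complementarity condition. Hence local Gaussian optimality implies global optimality for any number of letters. For white noise, a power constraint and the white Gaussian input of full power, every such inequality follows from Costa's EPI and the maximum entropy bound. For white noise we also decide the inequalities with a Markov chain of auxiliary variables. Finally, we show that Costa's EPI has no high order analogue in any dimension. If a differentiable inequality among finitely many derivatives of the entropy along the heat flow holds for all inputs of covariance $\kappa I$, $\kappa>0$, and is tight for the Gaussian input, then its linearization contains no derivative of order three or more.
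\end{abstract}

\section{Introduction}

Let $X$ be an $n$-dimensional random vector with finite second moments, and let $X_t=X+Z_t$, where $Z_t\sim N_n(0,tI)$ is independent of $X$. Write $H$ for the {\em differential entropy} and
$$N(X_t)=\frac{1}{2\pi e}e^{(2/n)H(X_t)}$$
for the {\em entropy power}. Costa's {\em entropy power inequality (EPI)} \cite{Costa} states that $N(X_t)$ is concave in $t$. It is an equality for white Gaussian $X$.

Three conjectures tried to continue this result to higher orders. McKean \cite{McKean} asked whether the Gaussian minimizes $(-1)^{m+1}(\d/\d t)^mH(X_t)$ for a given variance. Toscani \cite{Toscani} asked whether the derivatives of $N(X_t)$ alternate in sign. Cheng and Geng \cite{ChengGeng} proposed the weaker statement
$$D(m,n):\quad(-1)^{m+1}(\d/\d t)^mH(X_t)\ge0$$
and proved $D(3,1)$ and $D(4,1)$. Zhang, Anantharam and Geng \cite{ZAG} applied linear matrix inequalities to the log-concave case. Guo, Yuan and Gao \cite{GYG} built a general procedure that searches for a sum of squares (SOS) by semidefinite programming (SDP). They used it to reprove Costa's EPI and to prove $D(3,n)$ for $n=2,3,4$. When their search fails, the inequality remains undecided. Recently Gu and Sellke \cite{GuSellke} disproved $D(5,1)$, and Zou, Fan, Gao and Wang \cite{Zou} disproved the log-convexity of the Fisher information for $n\ge2$. So all three conjectures are false.

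These counterexamples do not answer the underlying question: which inequalities that are sharp for Gaussians, as Costa's EPI is, are true? The same question arises in converse proofs in network information theory, which need inequalities of the form
\begin{equation}\label{eq-main}
\Psi(X):=\sum_{j=1}^r\nu_jH(X+Z_j)\le\Psi(G),\qquad G\sim N_n(0,K),
\end{equation}
with weights $\nu_j$ of both signs and noises $Z_j\sim N_n(0,\Sigma_j)$ independent of the input. Sufficient conditions are known for various sign patterns \cite{LiuVis,Weingarten,EkremUlukus,GengNair}. Necessary conditions come from the Hermite perturbations of Abbe and Zheng \cite{AbbeZheng}.

In this paper we answer the question for {\em degraded} noises, that is, for $\Sigma_1\preceq\cdots\preceq\Sigma_r$. There are three results.

First, suppose that $K+\Sigma_1\succ0$ and that $X$ obeys a strictly feasible convex covariance constraint. Theorem \ref{th-main} shows that \eqref{eq-main} holds if and only if the constraint has a multiplier $\Lambda$ such that
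\begin{equation}\label{eq-lmi}
A_k:=\Lambda-\sum_{j=1}^r\nu_jB_{\max(j,k)}\succeq0\quad(k=1,\ldots,r+1),\qquad A_1K=0,
\end{equation}
where $B_j=(K+\Sigma_j)^{-1}$ and $B_{r+1}=0$. Every true inequality then has an SOS proof from a matrix form of Costa's EPI, and every false one fails for a finite Gaussian mixture close to $G$. In particular, Gaussian optimality implies tensorization. This is a converse to the implication used by Geng and Nair \cite{GengNair}, and it is false without degradedness (Proposition \ref{pr-non}).

Second, for white noise, Theorem \ref{th-cond} gives a necessary and sufficient condition for linear inequalities among conditional entropies $H(X_{t_j}|U_i)$, where $U_1\to\cdots\to U_L\to X$ is a Markov chain. The condition is a finite test which does not depend on $n$.

Third, if $\Cov X=\kappa I$ with $\kappa>0$, Costa's EPI shows that the deficit $\kappa+t-N(X_t)$ is convex, nonincreasing and nonnegative. Theorem \ref{th-jet} is a converse in every fixed dimension, including $n=1$. Take any smooth function with the strict forms of these three properties. Then any finite list of derivatives of a sufficiently small multiple of it is exactly that of a deficit. So a differentiable inequality that is valid for all such $X$ and tight for the Gaussian cannot depend, to first order, on a derivative of order $m\ge3$.

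The proofs use ideas from earlier work. The monotonicity in Lemma \ref{lm-mono} is not new. It is a form of Stam's argument \cite{Stam} and of the martingale property of the F\"ollmer drift \cite{Lehec}, and close versions are used in \cite{EkremUlukus,BPPS}. The main point here is that nothing else is ever needed. As $n\to\infty$, superposition codes are known to produce entropy curves with corners \cite{MGS,BustinShamai}. We obtain small copies of these corners in fixed dimension from a rare, distant mixture component. Such mixtures appear in instability examples for the EPI \cite{CFP}, and the scalar Bernoulli case of Lemma \ref{lm-tail} is the single-letter all-or-nothing phenomenon of Reeves, Xu and Zadik \cite{RXZ}.

Section 2 gives the decision procedure. Section 3 treats white noise and auxiliary variables. Section 4 treats high order derivatives. Section 5 discusses the limitations of the results.

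\section{A procedure to decide Gaussian extremal inequalities}

\subsection{Preliminaries}

In this section we fix real numbers $\nu_j$, matrices $0\preceq\Sigma_1\preceq\cdots\preceq\Sigma_r$, and a matrix $K\succeq0$ with $K+\Sigma_1\succ0$. We use $\Psi,G,B_j,A_k$ from \eqref{eq-main} and \eqref{eq-lmi}, and put $\Gamma=\sum_j\nu_jB_j$. Thus $B_1\succeq\cdots\succeq B_r\succ0$ and $A_1=\Lambda-\Gamma$. All inputs have finite second moments, and $Z_\Sigma\sim N_n(0,\Sigma)$ is always independent of the other variables.

Call $Y$ {\em regular} if it has an independent nondegenerate Gaussian summand. Then $Y$ has a smooth positive density $p$, a score $\rho_Y=\nabla\log p(Y)$, and a finite Fisher matrix $J=\E\rho_Y\rho_Y^T$. Let $Q$ be the Hessian of $\log p$ at $Y$. Integration by parts gives $\E Y\rho_Y^T=-I$ and $\E Q=-J$. We use the following standard identities:
\begin{align}
&\E[\rho_Y\,|\,Y+Z_\Sigma]=\rho_{Y+Z_\Sigma}&&\text{if $Y$ is regular},\label{F1}\\
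&\E[X\,|\,Y]=Y+\Sigma\rho_Y&&\text{if $Y=X+Z_\Sigma$ is regular},\label{F2}\\
&\d H(Y)=\tfrac12\tr(J\,\d\Sigma),\quad \d J=-\E[Q\,(\d\Sigma)\,Q]&&\text{if $Y=X+Z_\Sigma$ is regular}.\label{F3}
\end{align}
The first is due to Stam \cite{Stam}, and the second is Tweedie's formula. For the third, see \cite{PayaroPalomar}.

\subsection{Compute the SOS representation}

Let $C=\E XX^T$ and suppose that $X+Z_1$ is regular. For $0\prec B\preceq B_1$ put
$$S=B^{-1},\qquad Y=X+Z_{S-K},\qquad V=Y+S\rho_Y,\qquad M(B)=\E VV^T.$$
The relative entropy of $Y$ with respect to $N_n(0,S)$ is
\begin{equation}\label{eq-D}
\mathcal D(B)=H(G+Z_{S-K})-H(Y)+\tfrac12\tr B(C-K).
\end{equation}

\begin{lemma}\label{lm-mono}
With the above notations:
\begin{enumerate}
\item[(i)] $M(B)=C-K-S+SJS$.
\item[(ii)] $\d\mathcal D=\frac12\tr(M\,\d B)$, and $\mathcal D(B)\to0$ as $B\to0$.
\item[(iii)] If $B\succeq B'$, then $M(B)\succeq M(B')\succeq0$.
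\item[(iv)] If $A\succeq0$ and $AK=0$, then $\tr AM(B)\le\tr AC$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand $\E VV^T$ using $\E YY^T=C-K+S$ and $\E Y\rho_Y^T=-I$.

By \eqref{F3}, $2\,\d\mathcal D=\tr((B-J)\d S)+\tr((C-K)\d B)$. Substituting $\d S=-S(\d B)S$ and using (i) gives the formula in (ii). With $\Sigma=S-K$, both $H(Y)-H(Z_\Sigma)$ and $H(G+Z_\Sigma)-H(Z_\Sigma)$ lie between $0$ and $\frac12\tr\Sigma^{-1}(C+K)$ for small $B$. This gives the limit.

For (iii), use primes for the objects attached to $B'$, and realize $Y'=Y+Z_{S'-S}$. By \eqref{F1} and \eqref{F2},
$$\E[V|Y']=Y'+(S'-S)\rho_{Y'}+S\rho_{Y'}=V'.$$
Hence $M(B)-M(B')=\E(V-V')(V-V')^T$.

For (iv), $A^{1/2}K=0$ and \eqref{F2} give $A^{1/2}V=A^{1/2}\E[X|Y]$. Now apply Jensen's inequality.
\end{proof}

Parts (ii) and (iii) imply that $\mathcal D$ is convex in positive semidefinite directions. We regard this as the matrix form of Costa's EPI; Section \ref{sec-white} explains the connection.

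\begin{lemma}\label{lm-sos}
Suppose that a symmetric matrix $\Lambda$ satisfies \eqref{eq-lmi}. If $\Cov X=C$ and $H(X+Z_1)>-\infty$, then
\begin{equation}\label{eq-lag}
\Psi(X)\le\Psi(G)+\tfrac12\tr\Lambda(C-K).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\E X=0$. Suppose first that $X+Z_1$ is regular. For $1\le k\le r$, let $M_k$ be the average of $M(B)$ over the segment from $B_{k+1}$ to $B_k$. Put $M_0=C$ and $M_{r+1}=0$. By Lemma \ref{lm-mono}(ii),
$$2\mathcal D(B_j)=\sum_{k=j}^r\tr(B_k-B_{k+1})M_k.$$
Since $A_{k+1}-A_k=(\nu_1+\cdots+\nu_k)(B_k-B_{k+1})$, we get $2\sum_j\nu_j\mathcal D(B_j)=\sum_{k=1}^r\tr(A_{k+1}-A_k)M_k$. Summation by parts and \eqref{eq-D} give
\begin{equation}\label{eq-sos}
2\Psi(G)-2\Psi(X)+\tr\Lambda(C-K)=-\tr A_1K+\sum_{k=1}^{r+1}\tr A_k(M_{k-1}-M_k).
\end{equation}
Here $A_1K=0$. The term $k=1$ is nonnegative by Lemma \ref{lm-mono}(iv), and the others by Lemma \ref{lm-mono}(iii).

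In general, apply this to $X^\theta=\sqrt\theta X+\sqrt{1-\theta}\,G$, with $G$ independent of $X$ and $0<\theta<1$. The vector $X^\theta+Z_j$ is regular and has the law of $\sqrt\theta(X+Z_j)+\sqrt{1-\theta}\,Z_{K+\Sigma_j}$. By data processing and lower semicontinuity, its relative entropy with respect to $N_n(0,K+\Sigma_j)$ tends to that of $X+Z_j$ as $\theta\to1$. By \eqref{eq-D} the entropies converge, and \eqref{eq-lag} follows.
\end{proof}

\subsection{Compute the counterexamples}

The next lemma gives perturbations of a Gaussian that isolate the terms of \eqref{eq-sos}.

\begin{lemma}\label{lm-tail}
Fix $c>0$. For $b>0$ let $\varepsilon=e^{-cb^2/2}$, and let $\xi$ be a Bernoulli variable of mean $\varepsilon$, independent of a random vector $W$. As $b\to\infty$,
\begin{equation}\label{eq-tail}
H(b\xi W+Z_S)=H(Z_S)+\frac{\varepsilon b^2}{2}\Big(\E\min(W^TS^{-1}W,c)+O(1/b)\Big).
\end{equation}
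The estimate is uniform when $\E|W|^2$ is bounded and $S$ lies in a compact set of positive definite matrices.
\end{lemma}
\begin{proof}
Let $g$ and $q$ be the densities of $Z_S$ and $Y'=bW+Z_S$. The density of $b\xi W+Z_S$ is $p=(1-\varepsilon)g+\varepsilon q$. Put
$$\ell=\log\frac{\varepsilon q}{(1-\varepsilon)g},\qquad F(x)=(1+e^{-x})\log(1+e^x).$$
Then $p=(1-\varepsilon)g(1+e^\ell)=\varepsilon q(1+e^{-\ell})$. Since $\log g$ is quadratic, we obtain the exact formula
\begin{equation}\label{eq-exact}
H(b\xi W+Z_S)=H(Z_S)+\frac{\varepsilon b^2}{2}\E W^TS^{-1}W-\log(1-\varepsilon)-\varepsilon\,\E F(\ell(Y')).
\end{equation}
The density $q$ is bounded above uniformly, and $H(Y')\le n\log b+O(1)$ by the maximum entropy bound. Hence $\E|\log q(Y')|=O(\log b)$. Expanding $-\log g(bW+Z_S)$ then gives
$$\E\Big|\ell(Y')-\frac{b^2}{2}(W^TS^{-1}W-c)\Big|=O(b).$$
Moreover, $0\le F(x)-x_+\le2$, where $x_+=\max(x,0)$. So
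$$\E F(\ell(Y'))=\frac{b^2}2\E(W^TS^{-1}W-c)_++O(b).$$
Substitute this in \eqref{eq-exact} and use $x-(x-c)_+=\min(x,c)$.
\end{proof}

\subsection{The decision procedure}

Let $\C$ be a convex set of symmetric matrices with $K\in\C$. We assume that $\C$ is {\em strictly feasible}, meaning that its interior contains a positive semidefinite matrix. Examples are $\{S:\tr S\le nP\}$ with $P>0$, and $\{S:S\preceq S_0\}$ with $S_0\succ0$. Call $X$ {\em admissible} if $\Cov X\in\C$ and $H(X+Z_1)>-\infty$.

\begin{theorem}\label{th-main}
Let $0\preceq\Sigma_1\preceq\cdots\preceq\Sigma_r$, let $\C$ be convex and strictly feasible, and let $K\in\C$ satisfy $K\succeq0$ and $K+\Sigma_1\succ0$. For any real $\nu_j$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi(X)\le\Psi(G)$ for all admissible $X$.
\item[(b)] $\Psi(X)\le\Psi(G)$ for all admissible finite Gaussian mixtures $X$ in some neighborhood of $G$ in the quadratic Wasserstein distance.
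\item[(c)] Some symmetric $\Lambda$ satisfies \eqref{eq-lmi} and $\tr\Lambda(S-K)\le0$ for all $S\in\C$.
\item[(d)] Let $d\ge1$, and let $\mathbf Z_j$ consist of $d$ independent copies of $Z_j$. Then
$$\sum_j\nu_jH(\mathbf X+\mathbf Z_j)\le d\,\Psi(G)$$
for every $\mathbf X=(X^1,\ldots,X^d)$ with $\frac1d\sum_i\Cov X^i\in\C$ and $H(\mathbf X+\mathbf Z_1)>-\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (d)$\Rightarrow$(a)$\Rightarrow$(b). Condition \eqref{eq-lmi} is preserved when $K,\Sigma_j,\Lambda$ are replaced by $I_d\otimes K$, $I_d\otimes\Sigma_j$, $I_d\otimes\Lambda$. So Lemma \ref{lm-sos} in dimension $nd$ gives (c)$\Rightarrow$(d).

Assume (b). Let $W$ be symmetric with finite support, and let $a\ge0$. Take $c=1$ in Lemma \ref{lm-tail}, put $\eta=\varepsilon b^2/2$, and consider
\begin{equation}\label{eq-mix}
X=Z_{(1-2a\eta)K}+b\xi W.
\end{equation}
This is a finite Gaussian mixture, and it tends to $G$ in the Wasserstein distance as $b\to\infty$. Lemma \ref{lm-tail}, with $S=(1-2a\eta)K+\Sigma_j$, gives
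$$\Cov X=K+2\eta\Delta,\qquad\Psi(X)=\Psi(G)+\eta v+o(\eta),$$
where
$$\Delta=\E WW^T-aK,\qquad v=\sum_j\nu_j\E\min(W^TB_jW,1)-a\tr\Gamma K.$$
If $K+\Delta\in\C$, then $\Cov X\in\C$ for large $b$ by convexity, so (b) forces $v\le0$.

The set $\mathcal A$ of all these pairs $(\Delta,v)$ is convex, because they are linear in $a$ and in the law of $W$. We have shown that $\mathcal A$ is disjoint from the open convex set $\mathcal B=(\operatorname{int}\C-K)\times(0,\infty)$. The origin lies in $\mathcal A$ and in the closure of $\mathcal B$. So there is $(\Lambda,\alpha)\ne0$ such that $\alpha v-\tr\Lambda\Delta$ is nonpositive on $\mathcal A$ and positive on $\mathcal B$. Positivity on $\mathcal B$ gives $\alpha\ge0$ and $\tr\Lambda(S-K)\le0$ for $S\in\C$.

Choose $S_*\succeq0$ in the interior of $\C$. Taking $a=1$ and $\E WW^T=S_*$ shows that $\Delta=S_*-K$ occurs as a first coordinate in both $\mathcal A$ and $\mathcal B$. Thus $\alpha\ne0$, and we normalize $\alpha=1$.

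Now take $a=0$ and $W=\pm x/\sqrt c$. We obtain
$$x^T\Lambda x\ge\sum_j\nu_j\min(x^TB_jx,c)$$
for all $x\in\R^n$ and $c>0$, and by continuity for $c=0$. Since the $B_j$ are ordered, the choice $c=x^TB_kx$ gives $x^TA_kx\ge0$. Finally, $a=1$ and $W=0$ give $\tr A_1K\le0$. Both matrices are positive semidefinite, so $A_1K=0$. This proves (c).
\end{proof}

\begin{proc}\label{proc}
{\rm Input:} $\nu_j,\Sigma_j,K,\C$ as in Theorem \ref{th-main}.

{\rm Output:} Whether \eqref{eq-main} holds for all admissible $X$.
\end{proc}

{\bf Step 1}. Compute $B_1,\ldots,B_r$ and the normal cone of $\C$ at $K$. For $\C=\{S\preceq S_0\}$, this cone is given by $\Lambda\succeq0$ and $\Lambda(S_0-K)=0$.

{\bf Step 2}. Test whether \eqref{eq-lmi} has a solution $\Lambda$ in this cone. For trace and matrix constraints this is an SDP feasibility problem. If $K\succ0$, then $\Lambda=\Gamma$ is forced and no search is needed.

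{\bf Step 3}. If there is a solution, return true; the proof is \eqref{eq-sos}. Otherwise return false; a mixture of the form \eqref{eq-mix} is a counterexample.

\begin{remark}\label{rm-explicit}
Suppose that $K\succ0$, $\Lambda=\Gamma$, and $x^TA_kx<0$ for some $k\le r$. Normalize $x^TB_kx=1$ and take $W=\pm x$. Then $X=Z_{K-2\eta xx^T}+b\xi W$ has covariance exactly $K$, and Lemma \ref{lm-tail} gives $\Psi(X)-\Psi(G)=-\eta\,x^TA_kx+o(\eta)$. So three mixture components suffice.
\end{remark}

\subsection{An illustrative example}

We find the values of $\alpha$ for which $N_n(0,I)$ maximizes
$$\alpha H(X)-3H(X_{1/3})+3H(X_1)-H(X_3)$$
under $\tr\Cov X\le n$.

In Step 1, $B_j=\beta_jI$ with $(\beta_1,\ldots,\beta_4)=(1,\frac34,\frac12,\frac14)$, and the normal cone is $\{\lambda I:\lambda\ge0\}$.

In Step 2, $\Lambda=(\alpha-1)I$, and $A_2,\ldots,A_5$ are the identity multiplied by
$$\frac\alpha4,\qquad\frac{2\alpha-3}4,\qquad\frac{3(\alpha-1)}4,\qquad\alpha-1.$$

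In Step 3, we conclude that the inequality holds if and only if $\alpha\ge3/2$, for every $n$.

For comparison, a Hermite perturbation of degree $k$ as in \cite{AbbeZheng} gives the necessary condition $\sum_j\nu_j\beta_j^k\ge0$. Here this sum is $\alpha-1$ plus a third difference of $\beta^k$, which is nonnegative. So for $1\le\alpha<3/2$ the inequality passes all these tests and is still false.

\section{Costa's EPI}

\subsection{Linear inequalities for white noise}\label{sec-white}

Fix $\kappa>0$ and $0\le t_1<\cdots<t_r$. Let $G\sim N_n(0,\kappa I)$ and $\C=\{\tr S\le n\kappa\}$. For admissible $X$ put
$$\varphi(t)=(\kappa+t)\big(H(G_t)-H(X_t)\big),\qquad\text{so that}\qquad N(X_t)=(\kappa+t)\exp\Big(-\frac{2\varphi(t)}{n(\kappa+t)}\Big).$$
The maximum entropy bound gives $\varphi\ge0$. Applying the weighted arithmetic-geometric mean inequality to Costa's EPI at three times shows that $\varphi$ is convex. Since $N(X_t)$ is concave and at least $t$, we also have $N(X_t)\ge N(X_s)+t-s$ for $t>s$. The same mean inequality then shows that $\varphi$ is nonincreasing. Thus
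\begin{equation}\label{eq-gen}
\varphi(t_j)=\varphi(t_r)+\sum_{k=2}^r\gamma_k(t_k-t_j)_+,\qquad\varphi(t_r)\ge0,\quad\gamma_2,\ldots,\gamma_r\ge0,
\end{equation}
where the $\gamma_k$ are the changes of slope of the piecewise linear interpolant, continued as a constant after $t_r$.

\begin{cor}
For these $G$ and $\C$, an inequality $\sum_j\nu_jH(X_{t_j})\le\sum_j\nu_jH(G_{t_j})$ holds for all admissible $X$ if and only if it is a nonnegative linear combination of the $r$ inequalities in \eqref{eq-gen}. In particular, if it holds in one dimension $n$, then it holds in all dimensions.
\end{cor}
\begin{proof}
Let $\beta_j=1/(\kappa+t_j)$. In Theorem \ref{th-main}(c) we have $\Lambda=\Gamma$ and $A_k=a_kI$, where
$$a_k=\beta_k\sum_j\nu_j\beta_j(t_k-t_j)_+\quad(k\le r),\qquad a_{r+1}=\sum_j\nu_j\beta_j.$$
So the inequality holds if and only if all $a_k\ge0$. By \eqref{eq-gen},
$$\Psi(G)-\Psi(X)=\sum_j\nu_j\beta_j\varphi(t_j)=a_{r+1}\varphi(t_r)+\sum_{k=2}^r\frac{a_k}{\beta_k}\gamma_k,$$
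which is the required combination.
\end{proof}

\subsection{Inequalities with auxiliary variables}

Fix $0<t_1<\cdots<t_r$ and real numbers $\nu_{ij}$ and $\lambda$. For a Markov chain $U_1\to\cdots\to U_L\to X$, with $U_0$ constant, define
$$\Psi(U,X)=\sum_{i=0}^L\sum_{j=1}^r\nu_{ij}H(X_{t_j}|U_i)-\frac\lambda2\E|X|^2.$$
Given $\kappa_0\ge\cdots\ge\kappa_L\ge\kappa_{L+1}=0$, the {\em Gaussian chain} is
$$X=G^0+\cdots+G^L,\qquad U_i=(G^0,\ldots,G^{i-1}),$$
where the $G^i\sim N_n(0,(\kappa_i-\kappa_{i+1})I)$ are independent. Put $\beta_{ij}=1/(\kappa_i+t_j)$ and
$$T(c_0,\ldots,c_L)=\lambda-\sum_{i,j}\nu_{ij}\min(\beta_{ij},c_i).$$

\begin{theorem}\label{th-cond}
For each $n\ge1$, the Gaussian chain maximizes $\Psi(U,X)$ over all Markov chains with $\E|X|^2<\infty$ if and only if
\begin{equation}\label{eq-cond}
\lambda\kappa_0=\sum_{i,j}\nu_{ij}\kappa_i\beta_{ij}\qquad\text{and}\qquad T(c)\ge0\ \text{ for all }c_0\ge\cdots\ge c_L\ge0.
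\end{equation}
\end{theorem}
\begin{proof}
Suppose that the Gaussian chain is a maximizer. Stationarity under the scaling of $X$ gives the equality in \eqref{eq-cond}. Let $c_0\ge\cdots\ge c_L>0$ and $\varepsilon=e^{-c_0b^2/2}$. Take events $E_0\supset E_1\supset\cdots\supset E_L\supset E$, independent of the $G^i$, with
$$\Pr(E_i)=e^{-(c_0-c_i)b^2/2},\qquad\Pr(E)=\varepsilon.$$
Add $b\mathbf 1_E$ to the first coordinate of $X$, and append $\mathbf 1_{E_1},\ldots,\mathbf 1_{E_i}$ to $U_i$. Given $U_i$, the shift has probability $e^{-c_ib^2/2}$ on $E_i$ and probability zero off $E_i$. By Lemma \ref{lm-tail}, $H(X_{t_j}|U_i)$ increases by $\frac12\varepsilon b^2(\min(\beta_{ij},c_i)+o(1))$. Also $\E|X|^2$ increases by $\varepsilon b^2$. Hence $T(c)\ge0$. The case in which some $c_i=0$ follows by continuity.

Conversely, assume \eqref{eq-cond} and take any chain. Replacing $U_i$ by $(U_1,\ldots,U_i)$ does not change $\Psi$, so we may assume that the conditionings are nested. Let $P=\E|X|^2/n$, and let $nJ_i(t)$ be the mean Fisher information of $X_t$ given $U_i$. Define
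$$u_i(\beta)=\frac{\beta-J_i(1/\beta-\kappa_i)}{\beta^2},\qquad0<\beta\le\beta_{i1},$$
and extend $u_i$ to $(0,1/t_1]$ by the constant $u_i(\beta_{i1})$.

Apply Lemma \ref{lm-mono} to the conditional laws of $X$, with $K=\kappa_iI$ and $B=\beta I$, and average over $U_i$. By (i), the average of $\frac1n\tr M$ is $P-\kappa_i-u_i(\beta)$. By (iii), $u_i$ is nonincreasing and at most $P-\kappa_i$; in particular, it is bounded. By (ii) and \eqref{eq-D},
\begin{equation}\label{eq-u}
H(X_{t_j}|U_i)=\frac n2\log\big(2\pi e(\kappa_i+t_j)\big)+\frac n2\int_0^{\beta_{ij}}u_i(\beta)\,\d\beta.
\end{equation}
If $\kappa_i=\kappa_{i+1}$ and $i<L$, then $u_i\ge u_{i+1}$, since conditioning increases the Fisher information. If $\kappa_L=0$, then $u_L\ge0$, since $J_L(t)\le1/t$. So for a large constant $R$, the functions $w_i=u_i+R\kappa_i$ satisfy
$$\bar w:=P-\kappa_0+R\kappa_0\ge w_0\ge\cdots\ge w_L\ge0.$$
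For $y>0$, let $c_i(y)$ be the length of the interval $\{\beta:w_i(\beta)>y\}$. Then $c_0(y)\ge\cdots\ge c_L(y)$ and
$$\int_0^{\beta_{ij}}w_i(\beta)\,\d\beta=\int_0^{\bar w}\min(\beta_{ij},c_i(y))\,\d y.$$
Therefore
$$0\le\int_0^{\bar w}T(c(y))\,\d y=\lambda(P-\kappa_0)-\sum_{i,j}\nu_{ij}\int_0^{\beta_{ij}}u_i(\beta)\,\d\beta,$$
where the terms containing $R$ cancel by the equality in \eqref{eq-cond}. By \eqref{eq-u}, the right side is $2/n$ times the value of the Gaussian chain minus $(2/n)\Psi(U,X)$. The theorem is proved.
\end{proof}

It suffices to test \eqref{eq-cond} with all $c_i$ in the finite set consisting of $0$ and all the $\beta_{ij}$. Indeed, $T$ is affine when a group of equal coordinates is moved, until the group meets this set or another coordinate.

As an application, consider scalar fading channels $Y=\sqrt\sigma X+Z$ and $Y'=\sqrt{\sigma'}X+Z$, where $Z\sim N(0,1)$. The gains $\sigma,\sigma'$ take finitely many positive values, are independent of the input and noise, and are known to the receivers.

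\begin{cor}
For these channels and inputs with finite second moment:
\begin{enumerate}
\item[(i)] $I(X;Y|\sigma)\ge I(X;Y'|\sigma')$ for all $X$ if and only if $\E\min(\sigma,c)\ge\E\min(\sigma',c)$ for all $c\ge0$.
\item[(ii)] $I(U;Y|\sigma)\ge I(U;Y'|\sigma')$ for all $(U,X)$ if and only if $\Pr(\sigma>c)\ge\Pr(\sigma'>c)$ for all $c\ge0$. So the less noisy order coincides with stochastic degradation.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\lambda=0$ and all $\kappa_i=0$. Let $1/t_j$ run over the values of the gains, and put $\nu_{0j}=\Pr(\sigma'=1/t_j)-\Pr(\sigma=1/t_j)$. Let $f(c)=\E\min(\sigma,c)-\E\min(\sigma',c)$. For (i), take $L=0$; then $T=f(c_0)$. For (ii), take $L=1$ and $\nu_{1j}=-\nu_{0j}$; then $T=f(c_0)-f(c_1)$, and the right derivative of $f$ is $\Pr(\sigma>c)-\Pr(\sigma'>c)$. Under this condition the gains can be coupled with $\sigma\ge\sigma'$, which gives the degradation.
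\end{proof}

\section{High order derivatives of $H(X_t)$}

In this section, fix $n\ge1$, $\kappa>0$, an order $m$, and times $0<t_1<\cdots<t_r$. For a smooth function $f$, let $[f]\in\R^{r(m+1)}$ be the list of the numbers $f^{(k)}(t_j)$ with $0\le k\le m$ and $1\le j\le r$.

\subsection{Prescribe the derivatives}

Let $\mathcal W$ be the class of finite mixtures of vectors $W'+Z_{\sigma I}$, where $\sigma>0$ and $W'$ is bounded and orthogonally invariant. We need a smooth version of Lemma \ref{lm-tail}, which is proved in Appendix A.

\begin{lemma}\label{lm-smooth}
Let $W$ range over the mixtures of a fixed finite subset of $\mathcal W$. Take $c=1$ in Lemma \ref{lm-tail} and put
$$R_b(s)=\frac{2}{\varepsilon b^2}\big(H(b\xi W+Z_{sI})-H(Z_{sI})\big).$$
On compact subintervals of $(0,\infty)$, $R_b(s)$ converges to $\E\min(|W|^2/s,1)$ with all derivatives, uniformly in $W$. For fixed $b$, these derivatives are continuous in the mixture weights.
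\end{lemma}

\begin{theorem}\label{th-jet}
Let $\varphi$ be smooth on $[0,t_r]$, with $\varphi>0$, $\varphi'<0$ and $\varphi''>0$. For every sufficiently small $\delta>0$, there is a centered $X$ in $\R^n$, with a smooth positive density and $\Cov X=\kappa I$, such that
$$[N(X_t)]=[\kappa+t-\delta\varphi(t)].$$
\end{theorem}
\begin{proof}
After rescaling $\varphi$ and $\delta$, we may assume $\varphi'>-1$. Let $\mathcal O$ be the set of all lists $[\psi]$, where $\psi$ is smooth on $[0,t_r]$ with $\psi>0$, $-1<\psi'<0$ and $\psi''>0$. Adding small polynomials shows that $\mathcal O$ is open. Put
$$\varphi_W(t)=\E(|W|^2-\kappa-t)_+,\qquad\mathcal K=\{[\varphi_W]:W\in\mathcal W\}.$$
The set $\mathcal K$ is convex.

We first show that $\mathcal O\subset\overline{\mathcal K}$. Given $\psi$, extend $\psi''$ to a smooth probability density $h$ with compact support in $(-\kappa,\infty)$, such that
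$$\int_{-\kappa}^0h=1+\psi'(0),\qquad\int_{t_r}^\infty h=-\psi'(t_r),\qquad\int_{t_r}^\infty(\tau-t_r)h(\tau)\,\d\tau=\psi(t_r).$$
This is possible because the three right sides are positive. Let $\tau$ have density $h$, and let $W'$ be orthogonally invariant with $|W'|^2=\kappa+\tau$. Then $\varphi_{W'}=\psi$ on $[0,t_r]$, and $W'$ has a smooth compactly supported density. If $W$ has density $p_W$, then
$$\varphi_W(t)=s^{n/2+1}\int(|z|^2-1)_+\,p_W(\sqrt s\,z)\,\d z,\qquad s=\kappa+t.$$
The density of $W=W'+Z_{\sigma I}$ tends to that of $W'$ in the Schwartz space as $\sigma\to0$. So $[\varphi_W]\to[\psi]$, as required.

A convex set in a finite dimensional space has the same interior as its closure. Hence $y=[\varphi]$ is interior to a simplex with vertices in $\mathcal K$. For $z$ in this simplex, let $W_z$ be the mixture given by the barycentric coordinates of $z$, so that $[\varphi_{W_z}]=z$.

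For small $\delta$, choose the large number $b$ with $n\delta=\varepsilon b^2$, where $\varepsilon=e^{-b^2/2}$. Put
$$\kappa'=\kappa-\delta\,\E|W_z|^2,\qquad X=b\xi W_z+Z_{\kappa'I}.$$
Then $X$ is centered, $\Cov X=\kappa I$, and
$$N(X_t)=(\kappa'+t)\exp\big(\delta R_b(\kappa'+t)\big)=\kappa+t-\delta\varphi_{W_z}(t)+o(\delta).$$
By Lemma \ref{lm-smooth}, this expansion holds in $C^m[0,t_r]$, uniformly in $z$. So the continuous maps
$$f_\delta(z)=\delta^{-1}[\kappa+t-N(X_t)]$$
converge uniformly to the identity. For small $\delta$, the map $z\mapsto z+y-f_\delta(z)$ sends a fixed closed ball centered at $y$ into itself. By Brouwer's theorem it has a fixed point, and there $f_\delta(z)=y$.
\end{proof}

\subsection{Nonexistence of high order EPIs}

\begin{cor}\label{co-high}
Let $G\sim N_n(0,\kappa I)$, and let $\Phi$ be a real function that is differentiable at $[H(G_t)]$. Suppose that
$$\Phi([H(X_t)])\ge\Phi([H(G_t)])$$
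for all $X$ with $\Cov X=\kappa I$. Then the partial derivative of $\Phi$ at $[H(G_t)]$ with respect to each entry of order $k\ge3$ is zero. The same holds with $N$ in place of $H$.
\end{cor}
\begin{proof}
The $k$th derivative of $N$ is a smooth function of the derivatives of $H$ of order at most $k$ at the same time, and conversely. By the chain rule, it suffices to treat $N$.

Theorem \ref{th-jet} gives $\d\Phi([\varphi])\le0$ for every $\varphi$ allowed there. Fix such a $\varphi$, an index $j$, an order $k\ge3$ and a real number $a$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ near $0$. The function
$$a\,(t-t_j)^k\chi((t-t_j)/h)$$
tends to zero in $C^2$ as $h\to0$, so it can be added to $\varphi$ for small $h$. This changes only one entry of $[\varphi]$, by $k!\,a$. Since $a$ is arbitrary, the corresponding coefficient of $\d\Phi$ is zero.
\end{proof}

For instance, McKean's inequality and Toscani's inequality,
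$$(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ge\frac{n\,(m-1)!}{2(\kappa+t)^m},\qquad(-1)^{m+1}\frac{\d^m}{\d t^m}N(X_t)\ge0,$$
each fail for some $X$ of covariance $\kappa I$, for every $m\ge3$, $n\ge1$ and $t>0$. They cannot be repaired by adding differentiable terms of lower order that vanish for the Gaussian.

\section{Conclusion and discussion}

For degraded Gaussian noises, under the assumptions of Theorem \ref{th-main}, a linear Gaussian extremal inequality is true exactly when it has the SOS proof \eqref{eq-sos}. The matrices involved have size $n$, and infeasibility of the test disproves the inequality. For white noise, the method extends to nested auxiliary variables and shows that derivatives of order three or more are free near a nondegenerate white Gaussian input.

The results have three limitations. First, they concern inequalities that are tight for a Gaussian. The inequalities $D(m,n)$ are strict for Gaussians. So Corollary \ref{co-high} is consistent with the positive results of \cite{ChengGeng,GYG}, and we do not decide the case $D(4,2)$ left open in \cite{GYG}.

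Second, the inputs are restricted only by their covariance. For log-concave inputs, some high order Gaussian extremal inequalities do hold \cite{Toscani,ZAG}.

Third, degradedness cannot be dropped from Theorem \ref{th-main}. The following example, proved in Appendix B, satisfies (a) but not (d).

\begin{prop}\label{pr-non}
Let $n=2$ and $\Sigma_0=I$. For $j=1,\ldots,16$, let $\Sigma_j$ be $\operatorname{diag}(1/4,7/3)$ conjugated by the rotation through $\pi j/16$. Then for all $X$ with $\tr\Cov X\le2$,
$$\frac1{16}\sum_{j=1}^{16}H(X+Z_j)-H(X+Z_0)\le\frac12\log\frac{25}{24},$$
with equality for $X\sim N_2(0,I)$. For two letters under the same constraint, the larger value $\frac12\log\frac{19}{18}$ per letter is attained.
\end{prop}

It remains open to find a criterion for noises that are not degraded, and to extend Theorem \ref{th-cond} to general degraded covariance matrices.

\section*{Appendix A. Proof of Lemma \ref{lm-smooth}}

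Lemma \ref{lm-tail} gives uniform convergence of $R_b$. By interpolation, it suffices to bound each derivative of $R_b$ uniformly in $W$ and in $b\ge2$.

Let $f_s$ be the density of $W/\sqrt s+Z_I/b$. Substituting $Y'=b\sqrt s\,z$ in \eqref{eq-exact} gives
$$R_b(s)=\frac{\E|W|^2}{s}-\frac{2\log(1-\varepsilon)}{\varepsilon b^2}-\frac2{b^2}\int f_s(z)F(\ell)\,\d z,$$
where
$$\ell=\log f_s(z)+\frac{b^2}{2}(|z|^2-1)-n\log b+\frac n2\log(2\pi)-\log(1-\varepsilon).$$
Only the first term of $\ell$ depends on $s$.

The density $f_s$ is a mixture of Gaussian densities with means $w/\sqrt s$ and variances $\sigma/s+b^{-2}$. Here $w$ is bounded and $\sigma$ takes finitely many positive values. Therefore, with constants independent of $b$ and of the mixture weights,
$$f_s(z)\le C_0e^{-|z|^2/C_0},\qquad|\partial_s^kf_s(z)|\le C_k(1+|z|)^{2k}f_s(z).$$
It follows that $\partial_s^k\ell$ is bounded by a fixed polynomial in $|z|$ for each $k\ge1$. Also $0\le F(\ell)\le\ell_++2=O(b^2(1+|z|^2))$. Finally, the formula
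$$F(x)=\log(1+e^x)+\int_0^1\frac{\d\theta}{1+\theta e^x}$$
shows that every derivative of $F$ of positive order is bounded.

By the product and chain rules, $|\partial_s^k(f_sF(\ell))|$ is at most $b^2e^{-|z|^2/C_0}$ times a fixed polynomial in $|z|$. This justifies differentiation under the integral and gives the uniform bounds. Continuity in the weights follows by dominated convergence.

\section*{Appendix B. Proof of Proposition \ref{pr-non}}

Take $X$ centered and $K=I$. For $0\prec B\prec I$, the noise $B^{-1}-I$ is nondegenerate, so Lemma \ref{lm-mono} applies. Differentiating Lemma \ref{lm-mono}(i) with \eqref{F3} and $\E Q=-J$ gives
$$\d M=-\E[(I+SQ)(\d S)(I+QS)]=\E[\Omega\,(\d B)\,\Omega],\qquad\Omega=S+SQS.$$
So the second derivative of $\mathcal D$ in a symmetric direction $\Delta$ is $\frac12\E\tr(\Delta\Omega\Delta\Omega)$. Put
$$P_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
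For every symmetric $2\times2$ matrix $\Omega$,
$$\tr(P_0\Omega P_0\Omega)+\tr(P_{\pi/2}\Omega P_{\pi/2}\Omega)=(\tr\Omega)^2.$$
Hence $\mathcal D(\frac12I+xP_0+yP_{\pi/2})$ is subharmonic on the disk $x^2+y^2<\frac14$.

We have $B_0=\frac12I$ and $B_j=\frac{11}{20}I+\frac14P_{\pi j/8}$ for $j\ge1$. If $|\theta-\pi j/8|\le\pi/16$, then $\frac14\|P_\theta-P_{\pi j/8}\|\le\pi/64<1/20$, and so $\frac12I+\frac14P_\theta\preceq B_j$. The function $\mathcal D$ is increasing because $M\succeq0$. The mean value inequality now gives
$$\mathcal D(B_0)\le\frac1{2\pi}\int_0^{2\pi}\mathcal D\big(\tfrac12I+\tfrac14P_\theta\big)\d\theta\le\frac1{16}\sum_{j=1}^{16}\mathcal D(B_j).$$
Let $\Psi$ be the functional in the proposition. Since $\frac1{16}\sum_{j\ge1}B_j-B_0=\frac1{20}I$, formula \eqref{eq-D} gives
$$\Psi(X)\le\Psi(G)+\tfrac1{40}(\tr C-2)\le\Psi(G).$$
Put $S_j=I+\Sigma_j$. Then $\det S_0=4$ and $\det S_j=25/6$ for $j\ge1$, so $\Psi(G)=\frac12\log\frac{25}{24}$.

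For two letters, take $\mathbf X=(G,OG)$, where $O$ is the rotation through $\pi/2$. Since $OS_j^{-1}O^T=S_j/\det S_j$, the covariance of $\mathbf X+\mathbf Z_j$ has determinant
$$\det\begin{pmatrix}S_j&O^T\\O&S_j\end{pmatrix}=(\det S_j-1)^2.$$
The value per letter is therefore $\frac12\log\frac{25/6-1}{4-1}=\frac12\log\frac{19}{18}$.

\begin{thebibliography}{99}

\bibitem{AbbeZheng} E. Abbe and L. Zheng, A coordinate system for Gaussian networks, {\em IEEE Trans. Inf. Theory} 58, 2012.

\bibitem{BPPS} R. Bustin, M. Payar\'o, D. P. Palomar and S. Shamai, On MMSE crossing properties and implications in parallel vector Gaussian channels, {\em IEEE Trans. Inf. Theory} 59, 2013.

\bibitem{BustinShamai} R. Bustin and S. Shamai, MMSE of ``bad'' codes, {\em IEEE Trans. Inf. Theory} 59, 2013.

\bibitem{ChengGeng} F. Cheng and Y. Geng, Higher order derivatives in Costa's entropy power inequality, {\em IEEE Trans. Inf. Theory} 61, 2015.

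\bibitem{Costa} M. H. M. Costa, A new entropy power inequality, {\em IEEE Trans. Inf. Theory} 31, 1985.

\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady, Quantitative stability of the entropy power inequality, {\em IEEE Trans. Inf. Theory} 64, 2018.

\bibitem{EkremUlukus} E. Ekrem and S. Ulukus, The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel, {\em IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{GengNair} Y. Geng and C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, {\em IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{GuSellke} Y. Gu and M. Sellke, A counterexample to the Gaussian completely monotone conjecture, arXiv:2605.11656, 2026.

\bibitem{GYG} L. Guo, C.-M. Yuan and X.-S. Gao, Prove Costa's entropy power inequality and high order inequality for differential entropy with semidefinite programming, arXiv:2004.08543, 2020.

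\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.

\bibitem{LiuVis} T. Liu and P. Viswanath, An extremal inequality motivated by multiterminal information-theoretic problems, {\em IEEE Trans. Inf. Theory} 53, 2007.

\bibitem{McKean} H. P. McKean, Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas, {\em Arch. Rational Mech. Anal.} 21, 1966.

\bibitem{MGS} N. Merhav, D. Guo and S. Shamai, Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions, {\em IEEE Trans. Inf. Theory} 56, 2010.

\bibitem{PayaroPalomar} M. Payar\'o and D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, {\em IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, All-or-nothing phenomena: from single-letter to high dimensions, {\em Proc. IEEE CAMSAP}, 2019.

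\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, {\em Information and Control} 2, 1959.

\bibitem{Toscani} G. Toscani, A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, {\em Physica A} 432, 2015.

\bibitem{Weingarten} H. Weingarten, T. Liu, S. Shamai, Y. Steinberg and P. Viswanath, The capacity region of the degraded multiple-input multiple-output compound broadcast channel, {\em IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{ZAG} X. Zhang, V. Anantharam and Y. Geng, Gaussian optimality for derivatives of differential entropy using linear matrix inequalities, {\em Entropy} 20, 2018.

\bibitem{Zou} J. Zou, L. Fan, J. Gao and J. Wang, A hexagonal counterexample to log-convexity of Fisher information along the heat flow, arXiv:2605.18081, 2026.

\end{thebibliography}

\end{document}
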